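# Optimal universal methods with a stopping criterion for relatively strongly convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a function that is $\mu$-strongly convex relative to a convex prox-function, when neither $\mu$ nor the smoothness class is known. For $M$-relatively Lipschitz-continuous objectives, the universal methods of Savchuk, Titov, Stonyakin and Alkousa have complexity $O\big(\frac{M^2}{\mu\varepsilon}\log\frac1\varepsilon\big)$, and $\mu$ must be known in order to stop them at that time. We construct a method that removes the logarithm and stops by itself with a proof of $\varepsilon$-optimality. It adapts to an arbitrary concave modulus of relative smoothness. This covers relatively smooth and relatively Lipschitz-continuous functions, their sums, relative Hölder classes and inexact oracles. A second method does not need the target accuracy. Finally, we find the exact worst-case number of oracle calls for a general modulus. The lower bound holds for all randomized methods and shows that our estimates are optimal up to absolute constants.

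**Keywords:** universal method, relative strong convexity, relative smoothness, relative Lipschitz continuity, stopping criterion, lower complexity bound

## 1. Introduction

First-order methods are usually analysed under curvature bounds stated in terms of a norm. Many objectives satisfy such bounds only after the squared norm is replaced by the Bregman divergence $V$ of a suitable prox-function. This leads to relative smoothness [Bauschke, Bolte, Teboulle, 2017; Lu, Freund, Nesterov, 2018], relative Lipschitz continuity [Lu, 2019] and relative $\mu$-strong convexity:
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\mu V(y,x)\quad\forall x,y\in Q.\tag{1}$$
The constants in these conditions are seldom known.

Our starting point is [Savchuk et al., 2022, Theorems 3–5]. The universal methods proposed there take as input an accuracy $\varepsilon$, a bound $V(x_*,x_0)\le R^2$ and initial step parameters. Under (1) they converge linearly for relatively smooth $f$. For $M$-relatively Lipschitz-continuous $f$ their complexity estimate is
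$$O\Big(\frac{M^2}{\mu\varepsilon}\log\frac1\varepsilon\Big).\tag{2}$$
The error bound behind (2) involves $\mu$. Its $\mu$-free counterpart is only guaranteed to reach $\varepsilon$ after $O(M^2R^2/\varepsilon^2)$ iterations.

If $\mu$ is known, mirror descent avoids the logarithm [Lu, 2019]; see also [Alkousa, Stonyakin, 2026]. If the optimal value is known instead, the mirror Polyak method adapts to both classes, with error $O(M^2\log N/(\mu N))$ after $N$ steps in the Lipschitz case [Kunstner et al., 2026]. Sums of functions from the two classes are treated in [Stonyakin et al., 2021] under an extra condition on the smooth summand.

More is known in the Euclidean setting. The methods of [Guigues, Liang, Monteiro, 2024] adapt to $\mu$ at the price of a logarithm. Those of [Jiang, Tang, Zhang, 2026] attain the optimal Euclidean rates, including the accelerated ones, under an unknown growth condition. In general, their certificate bounds the error only through the unknown growth constant. The stopping criteria of [Grimmer, Li, 2023] also use $\mu$. Euclidean restart arguments do not carry over directly to (1): a small residual at $x$ controls $V(x,x_*)$, whereas a restart needs $V(x_*,x)$.

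Lower bounds of order $1/N$ for relatively smooth convex problems are given in [Dragomir et al., 2022], where the prox-function is built together with the objective, and in [Aguirre, Ostrovskii, 2026], for the entropy and deterministic methods.

Section 2 introduces the class of problems, and Section 3 describes two auxiliary procedures. Section 4 contains the main theorem. Section 5 removes the target accuracy from the input, and Section 6 deals with optimality. All proofs are in the appendices. The results are the following.

- We give a universal method whose only inputs are $\varepsilon,x_0,R$ and which stops with a certified $\varepsilon$-solution. It works for every concave modulus of relative smoothness and every $\mu\ge0$. For the sum of an $L$-relatively smooth and an $M$-relatively Lipschitz-continuous function, the number of oracle calls is
$$O\Big(1+\frac L\mu\ln\Big(1+\frac{\mu R^2}\varepsilon\Big)+\min\Big\{\frac{M^2}{\mu\varepsilon},\frac{M^2R^2}{\varepsilon^2}\Big\}\Big).\tag{3}$$
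- We give a method that adapts to $\mu$ and to the modulus for all accuracies at once.
- We determine the exact minimax number of oracle calls for a general modulus, in the worst case over prox-functions. The lower bound allows randomized methods with full knowledge of the prox-function.

## 2. Definitions and notation

Consider the problem
$$f_*=\min_{x\in Q}f(x),\tag{4}$$
where $Q\subset\mathbb R^n$ is closed and convex, $f$ is convex, and a solution $x_*$ exists. The prox-function $d$ is convex and continuously differentiable on $Q$, and
$$V(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle .$$
We are given $x_0\in Q$ and $R>0$ with $V(x_*,x_0)\le R^2$. Put
$$D(x)=V(x,x_0),\qquad X=\{x\in Q:\ D(x)\le R^2\}.$$
We assume that $X$ is compact. This is automatic if $Q$ is bounded or $d$ is strictly convex. Strong convexity of $d$ is never used.

A *modulus* is a continuous, concave, strictly increasing and unbounded function $\omega:[0,\infty)\to[0,\infty)$. We write $\delta=\omega(0)$ and denote by $\rho$ the inverse of $\omega$ on $(\delta,\infty)$.

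**Definition 1.** Let $\mu\ge0$. A $(\mu,\omega)$-*oracle* for $f$ returns, at a point $x\in X$, an affine function $l_x$ such that
$$\mu V(y,x)\le f(y)-l_x(y)\le\omega\big(V(y,x)\big)\quad\forall y\in X.\tag{5}$$
The reported value $\tilde f(x)=l_x(x)$ lies in $[f(x)-\delta,f(x)]$. The oracle is *exact* if $\tilde f=f$.

The usual choice is $l_x(y)=f(x)+\langle\nabla f(x),y-x\rangle$, where $\nabla f(x)$ is a subgradient. Relative smoothness corresponds to $\omega(v)=Lv$. The modulus $Lv+\delta$ gives the inexact oracle of [Savchuk et al., 2022], which extends that of [Devolder, Glineur, Nesterov, 2013]. A general modulus encodes a family of pairs $(L,\delta)$, as in the norm-based theory of [Nesterov, 2015; Zoll, Grimmer, 2026].

A function is $M$-relatively Lipschitz-continuous if
$$\langle\nabla f(x),x-y\rangle\le M\sqrt{2V(y,x)}\quad\forall x,y\in Q.\tag{6}$$
The direct estimate of the linearization error from (6) involves both $V(y,x)$ and $V(x,y)$; see [Stonyakin et al., 2021]. The second divergence is not needed.

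**Lemma 1.** *If $f$ is convex and satisfies* (6), *then*
$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le4M\sqrt{V(y,x)}\quad\forall x,y\in Q.$$

Appendix A contains the proof. Thus the sum of an $L$-relatively smooth convex function and a convex function satisfying (6) has the modulus $Lv+4M\sqrt v$.

Our estimates are expressed through
$$J(\varepsilon,\mu)=\int_0^{R^2}\frac{dv}{\rho(\varepsilon+\mu v)},\qquad\varepsilon>\delta.\tag{7}$$
This quantity is nonincreasing in both arguments, and a change of variable gives
$$J(\varepsilon,\mu/\lambda)\le\lambda J(\varepsilon,\mu)\quad(\lambda\ge1).\tag{8}$$
By concavity of $\omega$, the ratio $t/\rho(t)$ is nonincreasing. Integrating it with respect to $\ln t$, we get for $\delta<\eta<a\le b$
$$\int_\eta^a\frac{dt}{\rho(t)}\ge\frac a{\rho(a)}\ln\frac a\eta,\qquad \int_\eta^b\frac{dt}{\rho(t)}\le\frac{\ln(b/\eta)}{\ln(a/\eta)}\int_\eta^a\frac{dt}{\rho(t)}.\tag{9}$$

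We also use a standard consequence of the first-order optimality condition. If $P-\sigma d$ is affine, $\sigma\ge0$, and $y$ minimizes $P$ on a convex set $Y\subset X$, then
$$P(x)\ge P(y)+\sigma V(x,y)\quad\forall x\in Y.\tag{10}$$

An oracle call at $x$ produces the pair of functions $e_x=(l_x,V(\cdot,x))$. A *cut* $c=(A,W)$ is a convex combination of such pairs, and we write $c^\sigma=A+\sigma W$. Both $A$ and $W-d$ are affine, so a cut takes $O(n)$ memory. By (5), every cut satisfies
$$W\ge0,\qquad A+\mu W\le f\quad\text{on }X.\tag{11}$$
In all algorithms, $U$ is the smallest value of $\tilde f$ seen so far and $\widehat x$ is a point where it was seen. Both are updated after every oracle call.

## 3. Auxiliary procedures with bounded memory

The first procedure is the cutting-plane method of [Kelley, 1960], with a trial curvature $\sigma$ and with aggregation of cuts. Related schemes for a known curvature appear in [Bach, 2015; Drusvyatskiy, Fazel, Roy, 2018]. Here $\sigma$ may exceed $\mu$, so the models need not lie below $f$.

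**Algorithm 1.** $\mathrm{Model}(\sigma,c^\circ)$

**Require:** $\sigma>0$, a cut $c^\circ$.

1. Set $B=\{c^\circ,e_{x_0}\}$ and $j=1$.
2. Find the value $\beta_j=\min_{x\in X}\max_{c\in B}c^\sigma(x)$, a minimizer $y_j$, and a cut $c_j\in\operatorname{conv}B$ with $\min_Xc_j^\sigma=\beta_j$.
3. Call the oracle at $y_j$.
4. Set $B=\{c^\circ,c_j,e_{y_j}\}$, increase $j$ by one and return to item 2.

The cut $c_j$ exists by the minimax theorem. The calling method decides when to interrupt the procedure.

**Lemma 2.** *Let $s_j=V(y_j,y_{j-1})$. Then $f(y_1)-\beta_1\le\omega(R^2)$, and for $j\ge2$*
$$\beta_j\ge\beta_{j-1}+\sigma s_j,\qquad f(y_j)-\beta_j+\sigma s_j\le\omega(s_j).\tag{12}$$
*Let $G_j$ be the value of $U-\beta_j$ after the call at $y_j$. If $G_T>\eta>\delta$, then*
$$T\le1+\frac1\sigma\int_\eta^{G_1}\frac{dt}{\rho(t)}.\tag{13}$$

The second procedure tries to prove that $f\ge\ell$ on a set $Y$. It is a phase of the level method [Lemaréchal, Nemirovskii, Nesterov, 1995] in the restricted-memory form of [Ben-Tal, Nemirovski, 2005]. We change the exit test so that its threshold grows with the prox-function.

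**Algorithm 2.** $\mathrm{Level}(Y,P,\ell,\alpha,\sigma)$

**Require:** a compact convex set $Y\subset X$; a function $P$ with $P-d$ affine and $0\le P\le R^2$ on $Y$; numbers $\ell\in\mathbb R$, $\alpha>0$, $\sigma\ge0$.

1. Set $c=(A,W)=e_{x_0}$. If $Y=\varnothing$, return *success* and $c$. Otherwise take $y\in\arg\min_YP$.
2. Call the oracle at $y$. If $\tilde f(y)<\ell+\alpha+\sigma P(y)$, return *failure*.
3. If $\min_Y\max\{A,l_y\}\ge\ell$, return *success* and a cut $(A',W')\in\operatorname{conv}\{c,e_y\}$ with $A'\ge\ell$ on $Y$.
4. Find $y^+\in\arg\min\{P(x):x\in Y,\ A(x)\le\ell,\ l_y(x)\le\ell\}$ and Lagrange multipliers $\lambda_1,\lambda_2$ of the two inequalities.
5. If $\lambda_1+\lambda_2>0$, replace $c$ by $(\lambda_1c+\lambda_2e_y)/(\lambda_1+\lambda_2)$. Set $y=y^+$ and return to item 2.

The cut in item 3 exists by the minimax theorem. If item 4 is reached, Slater's condition holds, so the multipliers exist.

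**Lemma 3.** *If $\alpha>\delta$, Algorithm 2 terminates after at most $2+J(\alpha,\sigma)$ oracle calls.*

Both lemmas are proved in Appendix B.

## 4. Universal method with a stopping criterion for relatively strongly convex functions

The method rests on the following observation. Suppose that Algorithm 1 has found a cut with $A+\sigma W\ge U-\varepsilon/2$ on $X$. If $\sigma\le\mu/2$, then (11) yields the growth estimate
$$f\ge U-\varepsilon/2+\sigma W\quad\text{on }X.$$
Now use $W$ itself as the prox-function of the level method. The growth estimate forces longer steps as $W$ increases, so the method soon proves that $f\ge U-\varepsilon$ on $X$. That proof consists of affine minorants only, and it is valid whether or not the guess $\sigma$ was right. If the attempt fails, $\sigma$ is decreased. Testing and decreasing a guess of $\mu$ is a familiar device; see [Nesterov, 2013; Jiang, Tang, Zhang, 2026].

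**Algorithm 3.** Universal method with a stopping criterion

**Require:** $\varepsilon>0$, $x_0$, $R$.

1. Call the oracle at $x_0$ and at $x_1\in\arg\min_Xl_{x_0}$. Set $c=e_{x_0}$ and $b=l_{x_0}(x_1)$. If $U-b\le\varepsilon$, **stop**. Otherwise set $\sigma=(\tilde f(x_1)-b)/V(x_1,x_0)$.
2. Run $\mathrm{Model}(\sigma,c)$ until $G_j\le\varepsilon/2$. Set $(A,W)=c_j$ and $\ell=U-\varepsilon$.
3. Run $\mathrm{Level}(Y_1,W,\ell,\varepsilon/4,\sigma)$ with $Y_1=\{x\in X:W(x)\le R^2\}$. On failure go to item 5. On success let $(A_1,W_1)$ be the returned cut.
4. Run $\mathrm{Level}(Y_2,D,\ell,\varepsilon/4,\sigma)$, where $Y_2$ is the closure of $\{x\in X:A_1(x)<\ell\}$. On success **stop**.
5. Run $\mathrm{Level}(X,D,b+\sigma R^2/3,\sigma R^2/3,0)$. On success replace $c$ by the returned cut and $b$ by $b+\sigma R^2/3$.
6. If $U-b\le\varepsilon$, **stop**. Otherwise replace $\sigma$ by $2\sigma/3$ and return to item 2.

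**Ensure:** $\widehat x$.

**Theorem 1.** *Let $f$ have a $(\mu,\omega)$-oracle with $\mu\ge0$, and let $\varepsilon>4\delta$. Then Algorithm 3 stops after at most*
$$2+400\,J(\varepsilon/4,\mu)\tag{14}$$
*oracle calls, and $\tilde f(\widehat x)-f_*\le\varepsilon$. In particular, $f(\widehat x)-f_*\le\varepsilon$ for an exact oracle, and $f(\widehat x)-f_*\le\varepsilon+\delta$ in general.*

Appendix C contains the proof.

**Corollary 1.** *Let $f$ satisfy* (1) *and be the sum of an $L$-relatively smooth and an $M$-relatively Lipschitz-continuous convex function. Then Algorithm 3 stops with an $\varepsilon$-solution within the number of calls given in* (3). *For $L=0$ and $\mu>0$ this is $O(1+M^2/(\mu\varepsilon))$, which improves* (2).

Indeed, take $\omega(v)=Lv+4M\sqrt v$. If $t=\omega(v)>0$, then $t\le Lv+t/2+8M^2v/t$. Therefore
$$\frac1{\rho(t)}\le\frac{2L}t+\frac{16M^2}{t^2},\qquad J(\varepsilon,\mu)\le\frac{2L}\mu\ln\Big(1+\frac{\mu R^2}\varepsilon\Big)+\frac{16M^2R^2}{\varepsilon(\varepsilon+\mu R^2)}.\tag{15}$$
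For $\mu=0$ the logarithmic terms in (3) and (15) are understood as limits.

**Remark 1.** Estimate (3) remains valid for the modulus $Lv+4M\sqrt v+\delta$ if $\varepsilon\ge8\delta$, because $t-\delta\ge t/2$ for $t\ge\varepsilon/4$. For a relative Hölder modulus $Hv^{(1+\nu)/2}$ with $0\le\nu<1$, we have
$$J(\varepsilon,\mu)\le\frac{1+\nu}{1-\nu}\cdot\frac{H^{2/(1+\nu)}}{\mu\,\varepsilon^{(1-\nu)/(1+\nu)}}.$$

**Remark 2.** At termination the method holds at most two affine minorants of $f$ whose maximum is at least $U-\varepsilon$ on $X$. This is an accuracy certificate in the spirit of [Nemirovski, Onn, Rothblum, 2010]. It can be checked without any information about $\mu$ or $\omega$.

**Remark 3.** We count oracle calls, and the auxiliary problems cost more than one mirror step. However, each has a Lagrangian over $Q$ equal to a nonnegative multiple of $d$ plus an affine function, with at most four scalar multipliers. Here we use that $Y_2$ is either empty or equal to $\{x\in X:A_1(x)\le\ell\}$.

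## 5. Variant of the method without a prescribed accuracy

Running Algorithm 3 for the accuracies $1,\frac12,\frac14,\dots$ would square the logarithm in the estimate for the smooth case. The next method avoids this. It passes a cut along a decreasing sequence of trial curvatures and gives fewer steps to the smaller ones.

**Algorithm 4.** Universal method for all accuracies

**Require:** $x_0$ and the set $X$.

1. Call the oracle at $x_0$ and at $x_1\in\arg\min_Xl_{x_0}$. If $V(x_1,x_0)=0$, **stop**. Otherwise set $\tau=(f(x_1)-l_{x_0}(x_1))/V(x_1,x_0)$.
2. For $k=0,1,2,\dots$ perform the following cycle. Set $c^\circ=e_{x_0}$. For $a=0,\dots,k$, make $2^{k-a}$ steps of $\mathrm{Model}(4^{-a}\tau,c^\circ)$ and then replace $c^\circ$ by the last cut $c_j$ of this run.
3. After every oracle call in item 2, check the inequality
$$f(y_j)\ge\max_{c\in B}c^\tau(y_j),\tag{16}$$
where $B$ is the set that produced $y_j$. If it fails, replace $\tau$ by $\tau/4$ and start item 2 again from $k=0$.

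**Ensure:** the current point $\widehat x$, at any time.

If $Q$ is compact, one may take $X=Q$. The method then has no numerical parameters.

**Theorem 2.** *Let $f$ have an exact $(\mu,\omega)$-oracle with $\mu>0$. For every $\varepsilon$ with $6\delta<\varepsilon<\omega(R^2)$, Algorithm 4 achieves $f(\widehat x)-f_*\le\varepsilon$ after at most*
$$2+\frac{600}\mu\int_{\varepsilon/6}^{\omega(R^2)}\frac{dt}{\rho(t)}\tag{17}$$
*oracle calls. If also $\varepsilon\le\mu^2R^4/\omega(R^2)$, this number is at most $2+1200\,J(\varepsilon/6,\mu)$.*

Appendix D contains the proof.

**Remark 4.** For the functions of Corollary 1, estimate (17) is
$$O\Big(1+\frac L\mu\ln\frac{6\,\omega(R^2)}\varepsilon+\frac{M^2}{\mu\varepsilon}\Big)$$
by (15). So the error decreases linearly if $M=0$, and it is $O(M^2/(\mu N))$ after $N$ calls if $L=0$. The optimal value is not used.

## 6. Exact complexity of relatively strongly convex problems

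Fix $R$, $\mu\ge0$, a modulus $\omega$ and $\varepsilon>\delta$. Define
$$v_0=R^2,\qquad v_k=\max\{0,\ v_{k-1}-\rho(\varepsilon+\mu v_{k-1})\},\qquad N_*(\varepsilon)=\min\{k:v_k=0\}.\tag{18}$$
This number is finite because $\rho(\varepsilon)>0$. Below, a method calls the oracle at points of $X$ and returns a point of $X$, which need not have been queried.

**Theorem 3.** *Suppose that $\omega(v)-\mu v$ is nondecreasing on $[0,2R^2]$.*

(a) *For every problem* (4) *with a $(\mu,\omega)$-oracle, mirror descent with step sizes determined by $\varepsilon,\mu,\omega,R$ finds an $\varepsilon$-solution in $N_*(\varepsilon)$ oracle calls.*

(b) *Let $N<N_*(\varepsilon)$. There exist a simplex $Q$, a smooth strictly convex $d$, a point $x_0$ for which $X=Q$, and a finite family of smooth convex functions with the following properties. Their linearizations satisfy* (5). *Every randomized method that knows all these data and makes at most $N$ calls for the value and gradient has expected error greater than $\varepsilon$ on some member of the family.*

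(c) *If in addition $\omega(R^2)\ge2\mu R^2$, then $J(2\varepsilon,\mu)\le2N_*(\varepsilon)$.*

Appendix E contains the proof. Part (a) is the standard mirror descent estimate, as in [Savchuk et al., 2022, Theorem 3], with a particular choice of parameters. Part (b) follows the classical principle of revealing one hidden direction per call [Nemirovski, Yudin, 1983]. We hide a path in a tree, so that one prox-function serves the whole family.

Thus $N_*(\varepsilon)$ is exactly the minimax number of calls. For example, for $\mu=0$ the minimax error after $N\ge1$ calls equals $\omega(R^2/N)$. Part (c) and Theorems 1 and 2 give the following statement.

**Corollary 2.** *Under the assumptions of Theorem* 3(c), *Algorithm 3 stops after at most $2+800N_*(\varepsilon/8)$ calls whenever $\varepsilon>8\delta$. With an exact oracle, Algorithm 4 reaches each accuracy $\varepsilon\in(12\delta,\ \mu^2R^4/\omega(R^2)]$ after at most $2+2400N_*(\varepsilon/12)$ calls.*

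**Remark 5.** If $\omega$ is a positive combination of powers with exponents in $[\frac12,1]$, then $\rho(t/\lambda)\ge\rho(t)/\lambda^2$ for $\lambda\ge1$. Hence $J(\varepsilon/\lambda,\mu)\le\lambda^2J(\varepsilon,\mu)$, and both methods need $O(N_*(\varepsilon))$ calls.

**Remark 6.** Optimality refers to the worst case over dimensions and prox-functions. Particular prox-functions, such as the Euclidean one, allow acceleration for smooth objectives. For the class (6) itself, the order $M^2/(\mu\varepsilon)$ cannot be improved even in the Euclidean case [Nemirovski, Yudin, 1983].

## 7. Conclusions

The logarithm in (2) is not a price of adaptivity. A relatively strongly convex problem can be solved, and the solution certified, without knowing the strong convexity constant or the smoothness class. Up to absolute constants, the worst-case cost equals that of the best method that knows both and gives no certificate. The results are theoretical, and we have not tried to optimize the constants in Theorems 1 and 2. We do not know whether one method can produce certificates at the rate (14) for all accuracies and all moduli simultaneously.

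## Appendix A. Proof of Lemma 1

For $s\in[0,1]$ put $z_s=x+s(y-x)$ and
$$a(s)=\langle\nabla f(z_s)-\nabla f(x),y-x\rangle,\qquad b(s)=\langle\nabla d(z_s)-\nabla d(x),y-x\rangle .$$
Both functions are nonnegative and nondecreasing. Their integrals over $[0,1]$ equal $f(y)-f(x)-\langle\nabla f(x),y-x\rangle$ and $V(y,x)$, respectively. Moreover, $V(x,z_s)+V(z_s,x)=s\,b(s)$.

Applying (6) at $z_s$ and at $x$, we obtain
$$s\,a(s)\le M\sqrt{2V(x,z_s)}+M\sqrt{2V(z_s,x)}\le2M\sqrt{s\,b(s)}.$$
The function $s^{-1/2}$ decreases, while $\sqrt{b(s)}$ does not decrease. Chebyshev's integral inequality and then Jensen's inequality give
$$\int_0^1a(s)\,ds\le2M\int_0^1\frac{ds}{\sqrt s}\int_0^1\sqrt{b(s)}\,ds\le4M\sqrt{V(y,x)}.\qquad\square$$

## Appendix B. Proofs of Lemmas 2 and 3

**Lemma 2.** The initial set $B$ contains $e_{x_0}$, so $\beta_1\ge l_{x_0}(y_1)\ge f(y_1)-\omega(R^2)$.

Since $c_j\in\operatorname{conv}B$, we have $c_j^\sigma(y_j)\le\beta_j=\min_Xc_j^\sigma$. Hence $y_j$ minimizes $c_j^\sigma$ on $X$. At step $j\ge2$ the set $B$ contains $c_{j-1}$ and $e_{y_{j-1}}$. By (10) and (5),
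$$\beta_j\ge c_{j-1}^\sigma(y_j)\ge\beta_{j-1}+\sigma s_j,\qquad \beta_j\ge l_{y_{j-1}}(y_j)+\sigma s_j\ge f(y_j)-\omega(s_j)+\sigma s_j .$$
This is (12).

The value $U$ never increases, and $U\le f(y_j)$ after step $j$. So (12) implies
$$G_j+\sigma s_j\le\min\{G_{j-1},\ \omega(s_j)\}.$$
Let $G_T>\eta>\delta$ and $2\le j\le T$. Then $\omega(s_j)\ge G_j>\delta$, so $s_j>0$. Also $\rho(t)\le s_j$ on $[G_j,G_j+\sigma s_j]$. Therefore $\int_{G_j}^{G_{j-1}}dt/\rho(t)\ge\sigma$. Summation over $j$ gives (13). $\square$

**Lemma 3.** We claim that whenever item 2 is entered,
$$P(x)\ge P(y)+V(x,y)\quad\text{for all }x\in Y\text{ with }A(x)\le\ell.\tag{19}$$
Initially this follows from (10). After the update in item 5, put $\lambda=\lambda_1+\lambda_2$. The new point $y$ minimizes $P+\lambda(A-\ell)$ on $Y$ with the new $A$, and $\lambda(A(y)-\ell)=0$. Applying (10) to this function gives (19) again.

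Let $y_1,y_2,\dots$ be the queried points and let $p_j=P(y_j)\in[0,R^2]$. By (19), $p_j-p_{j-1}\ge V(y_j,y_{j-1})$. If $j\ge2$ and $y_j$ does not cause failure, then
$$\alpha+\sigma p_j\le\tilde f(y_j)-\ell\le f(y_j)-l_{y_{j-1}}(y_j)\le\omega(p_j-p_{j-1}).$$
Consequently,
$$\int_{p_{j-1}}^{p_j}\frac{dv}{\rho(\alpha+\sigma v)}\ge\frac{p_j-p_{j-1}}{\rho(\alpha+\sigma p_j)}\ge1 .$$
There are at most $J(\alpha,\sigma)$ such indices. The only other calls are the first one and, possibly, one that causes failure. $\square$

## Appendix C. Proof of Theorem 1

If the method stops in item 1, then $U-\varepsilon\le b\le f_*$, and we are done. Otherwise put $\Delta=\tilde f(x_1)-l_{x_0}(x_1)>\varepsilon$. By (5),
$$\Delta\le\omega(V(x_1,x_0)),\qquad\mu V(x_1,x_0)\le\Delta+\delta\le2\Delta .$$
So $V(x_1,x_0)\ge\rho(\Delta)>0$, and the initial value $\sigma_1$ of $\sigma$ satisfies
$$\frac\mu2\le\sigma_1\le\frac\Delta{\rho(\Delta)}\le\frac\varepsilon{\rho(\varepsilon)}.\tag{20}$$
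We call one pass through items 2–6 a *round* and write $K(\sigma)=J(\varepsilon/4,\sigma)$.

**Step 1: an invariant.** At the start of every round, the first component of $c$ is at least $b$ on $X$, and
$$\varepsilon<U-b\le\sigma R^2.\tag{21}$$
For the first round this follows from the choice of $x_1$ and from $U-b\le\Delta=\sigma_1V(x_1,x_0)$.

If item 5 succeeds, $b$ increases by $\sigma R^2/3$, and the new cut has the required property. If it fails, a value of $\tilde f$ below $b+2\sigma R^2/3$ has been found. In both cases $U-b\le2\sigma R^2/3$, so item 6 either stops or restores (21). In particular, the number of rounds is finite.

**Step 2: correctness.** If the method stops in item 6, then $f_*\ge b\ge U-\varepsilon$. If it stops in item 4, then $f\ge\ell$ on $Y_2$, and $f\ge A_1\ge\ell$ on $X\setminus Y_2$. So $f_*\ge\ell\ge U-\varepsilon$. In either case $\tilde f(\widehat x)-f_*\le\varepsilon$.

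**Step 3: the cost of a round.** In item 2 we have $\beta_1\ge b$, and hence $G_1\le\sigma R^2$. Apply (13) with $\eta=\varepsilon/4$ to the step before the last, if there is one. It shows that item 2 makes at most
$$2+\frac1\sigma\int_{\varepsilon/4}^{\sigma R^2}\frac{dt}{\rho(t)}\le2+K(\sigma)$$
calls. By Lemma 3, each of items 3 and 4 makes at most $2+K(\sigma)$ calls.

Since $\sigma R^2/3>\delta$, Lemma 3 bounds the cost of item 5 by $2+R^2/\rho(\sigma R^2/3)$. This is at most $2+12K(\sigma)$, because (21) gives $\varepsilon/4+\sigma v\le\sigma R^2/3$ for $v\le R^2/12$.

Finally, (21), (9) and (20) yield
$$K(\sigma)\ge\frac1\sigma\int_{\varepsilon/4}^\varepsilon\frac{dt}{\rho(t)}\ge\frac{\varepsilon\ln4}{\sigma\rho(\varepsilon)}\ge\ln4>\frac43 .$$
Thus a round costs at most $8+15K(\sigma)\le21K(\sigma)$ calls.

**Step 4: a round with $\sigma\le\mu/2$ is the last one.** The cut from item 2 satisfies $A+\sigma W\ge\ell+\varepsilon/2$ on $X$. By (11), for all $y\in X$,
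$$\tilde f(y)\ge A(y)+2\sigma W(y)-\delta\ge\ell+\frac\varepsilon4+\sigma W(y).$$
So item 3 cannot fail. Then $A_1\ge\ell$ on $Y_1$, which means that $W>R^2$ on $\{x\in X:A_1(x)<\ell\}$. By continuity, $W\ge R^2\ge D$ on $Y_2$. So item 4 cannot fail either, and the method stops.

Together with (20), this shows that the value $\bar\sigma$ used in the last round satisfies $\bar\sigma\ge\mu/3$. By (8), $K(\bar\sigma)\le3K(\mu)$. The last inequality also holds for $\mu=0$, by monotonicity.

**Step 5: summation.** Put $z=4\bar\sigma R^2/\varepsilon$. By (21), $z>4$, so $\ln(1+z)>1$. We have
$$\sigma K(\sigma)=\int_{\varepsilon/4}^{\varepsilon/4+\sigma R^2}\frac{dt}{\rho(t)}.$$
Hence, by (9), for $\lambda\ge1$,
$$K(\lambda\bar\sigma)\le\frac{\ln(1+\lambda z)}{\lambda\ln(1+z)}K(\bar\sigma)\le\frac{1+\ln\lambda}\lambda K(\bar\sigma).$$
The rounds correspond to $\lambda=(3/2)^i$, $i\ge0$, and
$$\sum_{i\ge0}\Big(1+i\ln\frac32\Big)\Big(\frac23\Big)^i=3+6\ln\frac32<6 .$$
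The total number of calls is at most $2+21\cdot6\cdot3\,K(\mu)\le2+400K(\mu)$. $\square$

## Appendix D. Proof of Theorem 2

Put $\Omega=\omega(R^2)$, $\eta=\varepsilon/3$ and $I=\int_{\varepsilon/6}^\Omega dt/\rho(t)$. Let $\Delta=f(x_1)-l_{x_0}(x_1)$. If $\Delta\le\varepsilon$, then $x_1$ is an $\varepsilon$-solution. This includes the case $V(x_1,x_0)=0$, in which $\Delta\le\delta$.

Assume that $\Delta>\varepsilon$. As in (20), but with an exact oracle, the initial value of $\tau$ lies in $[\mu,\varepsilon/\rho(\varepsilon)]$. By (9), $I/\tau\ge\ln6>1$ at all times. By (11), the test (16) can fail only if $\tau>\mu$. Hence always $\tau>\mu/4$.

Consider one cycle. Let $\beta^{(a)}$ be the last value $\beta_j$ of its run with index $a$, and let $\lambda_a=(4^a-1)/3$.

**Claim.** *Suppose that run $a$ is completed without violating* (16) *and has $T\ge9I/\tau$ steps. Then at its end*
$$U-\beta^{(0)}\le\eta\quad\text{if }a=0,\qquad\beta^{(a-1)}-\beta^{(a)}\le\eta/\lambda_a\quad\text{if }a\ge1.\tag{22}$$

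For $a=0$, Lemma 2 gives $G_1\le\Omega$. If $G_T>\eta$, then (13) yields $T\le1+I/\tau<9I/\tau$, a contradiction.

Let $a\ge1$, $\sigma=4^{-a}\tau$ and $\lambda=\lambda_a\ge1$. Put $t_j=\lambda(\beta^{(a-1)}-\beta_j)$. The input cut $c^\circ=(A,W)$ satisfies $A+4\sigma W\ge\beta^{(a-1)}$ on $X$. It belongs to $B$ at every step, so $(A+\sigma W)(y_j)\le\beta_j$. Since $\tau=(3\lambda+1)\sigma$,
$$A+\tau W=\lambda(A+4\sigma W)-(\lambda-1)(A+\sigma W).$$
Therefore (16), applied to $c^\circ$, gives
$$f(y_j)\ge\lambda\beta^{(a-1)}-(\lambda-1)\beta_j=\beta_j+t_j .$$
By Lemma 2, $t_1\le\Omega$ and $t_j\le\omega(s_j)$ for $j\ge2$. Next, (16) applied to $e_{y_{j-1}}$, together with (5), gives $\tau s_j\le\omega(s_j)$. Finally, $\lambda\sigma=(\tau-\sigma)/3\ge\tau/4$. These facts and (12) imply
$$t_j+\frac{\tau s_j}4\le\min\{t_{j-1},\ 2\omega(s_j)\},\qquad2\le j\le T .$$

Suppose that $t_T>\eta$. Then $\omega(s_j)\ge t_j>\delta$, so $s_j>0$. Moreover, $\rho(t/2)\le s_j$ on $[t_j,t_j+\tau s_j/4]$. Thus $\int_{t_j}^{t_{j-1}}dt/\rho(t/2)\ge\tau/4$, and
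$$(T-1)\frac\tau4\le\int_\eta^\Omega\frac{dt}{\rho(t/2)}\le2I .$$
This gives $T\le1+8I/\tau<9I/\tau$, a contradiction. The claim is proved.

Now fix a value of $\tau$. Let $m\ge0$ be the least integer with $4^{-m}\tau\le\mu$. Then $\tau>4^{m-1}\mu$. Choose the integer $r$ with $9I/\tau\le2^r<18I/\tau$.

Suppose that cycle $k=r+m$ is completed with this $\tau$. Then (22) applies to its runs $a=0,\dots,m$. By (11), $\beta^{(m)}\le f_*$. Since $\lambda_a\ge4^{a-1}$,
$$U-f_*\le\eta\Big(1+\sum_{a\ge1}4^{1-a}\Big)<\varepsilon .$$
Hence, before an $\varepsilon$-solution is found, the number of calls made with this $\tau$ is at most
$$\sum_{k=0}^{r+m}2^{k+1}<2^{r+m+2}<\frac{72\cdot2^mI}\tau<\frac{288\cdot2^{-m}I}\mu .$$
Each change of $\tau$ decreases $m$ by one. Summation over $m$ gives at most $576I/\mu$ calls after item 1, which proves (17).

If $\varepsilon\le\mu^2R^4/\Omega$, then $6\Omega/\varepsilon\le(1+6\mu R^2/\varepsilon)^2$. The second inequality in (9) then gives $I\le2\mu J(\varepsilon/6,\mu)$. $\square$

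## Appendix E. Proof of Theorem 3

For $1\le k\le N_*$ put $r_k=v_{k-1}-v_k\in(0,R^2]$. By (18),
$$\omega(r_k)\le\varepsilon+\mu v_{k-1},\quad\text{with equality if }k<N_*.\tag{23}$$

**Part (a).** Let $N=N_*$. Let $L_k$ be a supergradient of $\omega$ at $r_k$. Then $L_k>0$ and $L_k\ge\mu$. By concavity and (23), $\omega(v)\le L_kv+\delta_k$ for all $v\ge0$, where
$$\delta_k=\varepsilon+L_kv_k-(L_k-\mu)v_{k-1}.$$
Take $x_k\in\arg\min_{x\in X}\{l_{x_{k-1}}(x)+L_kV(x,x_{k-1})\}$ for $k=1,\dots,N$. This requires $N$ calls. By (5) and (10),
$$f(x_k)\le l_{x_{k-1}}(x_k)+L_kV(x_k,x_{k-1})+\delta_k\le f_*+(L_k-\mu)V(x_*,x_{k-1})-L_kV(x_*,x_k)+\delta_k .$$
With $u_k=V(x_*,x_k)-v_k$, this reads
$$f(x_k)-f_*-\varepsilon\le(L_k-\mu)u_{k-1}-L_ku_k .$$
Multiply by $q_k/L_k$, where $q_k=\prod_{j=k+1}^N(1-\mu/L_j)\ge0$, and sum over $k$. The right-hand side telescopes to $q_0u_0-u_N$. This is nonpositive, because $u_0\le0\le u_N$. By convexity, the average of the points $x_k$ with weights proportional to $q_k/L_k$ is an $\varepsilon$-solution.

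**Part (b).** The condition $N<N_*(\varepsilon)$ means that $v_N>0$. By continuity it survives a small increase of $\varepsilon$. It therefore suffices to construct, for every large integer $m$, a family that forces an expected error of at least $\varepsilon-O(1/m)$. Here and below the implied constants depend only on $N,\varepsilon,\mu,R$.

Put $\omega_0(v)=\omega(v)-\mu v$ and $w_i=\varepsilon+\mu v_i$ for $0\le i\le N$. By (23), $w_i=\omega_0(r_i)$ for $1\le i\le N$.

*The feasible set and the prox-function.* Let $n_i=m^{2(N-i)+1}$ and $\theta_i=1/(mn_i)$. The numbers $\theta_i$ increase with $i$, and
$$n_i\theta_i=1/m,\qquad n_{i-1}\theta_i=m,\qquad n_N=m.$$
Consider a tree whose root has $n_0$ children, which form level $0$. For $1\le i\le N$, each node of level $i-1$ has $n_i$ children, which lie on level $i$. Let $Q$ be the simplex of probability distributions on the leaves, and let $x_0$ be the uniform distribution. For a node $u$, let $x(u)$ be the total mass of the leaves in its subtree.

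Choose smooth convex functions $\psi_i$ with $\psi_i=0$ on $(-\infty,\theta_i]$ and $\psi_i'=1$ on $[2\theta_i,\infty)$. Put $\Psi_i(t,s)=\psi_i(t)-\psi_i(s)-\psi_i'(s)(t-s)$. Since $0\le\psi_i'\le1$, for $s,t\ge0$ we have
$$\max\{0,t-2\theta_i\}\le\psi_i(t)\le t,\qquad0\le\Psi_i(t,s)\le\psi_i(t)+s-\psi_i(s)\le t+2\theta_i.\tag{24}$$
Define
$$d(x)=\frac1m\|x-x_0\|_2^2+\sum_{i=1}^Nr_i\sum_{u\text{ on level }i}\psi_i(x(u)).$$
This function is strictly convex. For a node $u$ on level $i\ge1$ we have $x_0(u)\le1/n_0\le\theta_i$. Hence $d(x_0)=0$ and $\nabla d(x_0)=0$. For large $m$ and all $x\in Q$,
$$V(x,x_0)=d(x)\le R^2-v_N+2/m\le R^2,\tag{25}$$
so $X=Q$.

We also need a bound for all pairs of points. By (24), $\Psi_i(t,s)\le t+s$, and the masses on each level sum to one. Thus, for large $m$,
$$V(y,x)\le2(R^2-v_N)+2/m\le2R^2\quad\forall x,y\in Q.$$

*The objectives.* Let $\pi=(\pi_0,\dots,\pi_N)$ be a path from level $0$ to a leaf. Let $S_i$ be the set of siblings of $\pi_i$, not including $\pi_i$. With $\kappa=(1+2N/m)^{-1}$, put
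$$f_\pi(x)=\mu d(x)+w_0\big(1-x(\pi_0)\big)+\kappa\sum_{i=1}^Nw_i\sum_{u\in S_i}\psi_i(x(u)).\tag{26}$$
To verify (5), fix $x,y\in Q$ and set $p_i=\kappa\sum_{u\in S_i}\Psi_i(y(u),x(u))\ge0$. The subtrees of the nodes in $S_1\cup\dots\cup S_N$ are disjoint. So (24) gives $\sum_ip_i\le\kappa(1+2N/m)=1$. Also $\sum_ip_ir_i\le V(y,x)\le2R^2$.

The linearization error of $f_\pi$ equals $\mu V(y,x)+\sum_ip_iw_i$. The function $\omega_0$ is concave and nondecreasing on $[0,2R^2]$, and $\omega_0(0)\ge0$. Therefore
$$0\le\sum_ip_i\,\omega_0(r_i)\le\omega_0\Big(\sum_ip_ir_i\Big)\le\omega_0\big(V(y,x)\big).$$
This proves (5).

*The error at a point.* Let $z_i=\sum_{u\in S_i}x(u)$. Then
$$z_0=1-x(\pi_0),\qquad x(\pi_{i-1})=z_i+\dots+z_N+x(\pi_N).$$
Keep in $d$ only the children of the nodes $\pi_{i-1}$. By (24),
$$d(x)\ge\sum_{i=1}^Nr_i\,x(\pi_{i-1})-O(1/m)=\sum_{i=0}^Nz_i(R^2-v_i)+x(\pi_N)(R^2-v_N)-O(1/m).$$
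The last two terms of (26) add up to at least $\sum_{i=0}^Nw_iz_i-O(1/m)$. Since $\mu(R^2-v_i)+w_i=\mu R^2+\varepsilon$ and $\sum_{i=0}^Nz_i=1-x(\pi_N)$, we get
$$f_\pi(x)\ge\mu(R^2-v_N)+\varepsilon\big(1-x(\pi_N)\big)-O(1/m).$$
At the vertex of $Q$ corresponding to $\pi_N$ we have $f_\pi=\mu d$, which is at most $\mu(R^2-v_N)+O(1/m)$ by (25). Hence
$$f_\pi(x)-\min_Qf_\pi\ge\varepsilon\big(1-x(\pi_N)\big)-O(1/m)\quad\forall x\in Q.\tag{27}$$

*Each call reveals one level.* For $0\le k<N$, let $f_\pi^k$ be the function (26) with the last sum restricted to $i\le k$. It depends only on $\pi_0,\dots,\pi_k$. Every node of $S_i$ with $i>k$ is a descendant of $\pi_k$. So if $x(\pi_k)\le\theta_{k+1}$, then $f_\pi$ and $f_\pi^k$ have the same value and the same gradient at $x$.

Take a deterministic method, which we may assume makes exactly $N$ calls, and a uniformly random path $\pi$. Consider the auxiliary run in which the query $\xi_k$, $k=0,\dots,N-1$, is answered by $f_\pi^k$. Denote its output by $\xi_N$. For each $k\le N$ the point $\xi_k$ depends only on $\pi_0,\dots,\pi_{k-1}$. Given these nodes, $\pi_k$ is uniform among $n_k$ siblings. Hence $\mathbb E\,\xi_k(\pi_k)\le1/n_k$. By Markov's inequality,
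$$\mathbb P\{\xi_k(\pi_k)>\theta_{k+1}\}\le\frac1{n_k\theta_{k+1}}=\frac1m,\qquad k<N .$$
Outside an event of probability at most $N/m$, the auxiliary run therefore coincides with the true run on $f_\pi$. So the true output $\xi$ satisfies $\mathbb E\,\xi(\pi_N)\le(N+1)/m$.

By (27), the error averaged over $\pi$ is at least $\varepsilon-O(1/m)$. The same holds for a randomized method, by conditioning on its randomness. Hence its expected error is at least $\varepsilon-O(1/m)$ for some path $\pi$.

**Part (c).** By concavity, $\omega(v)\ge2\mu v$ on $[0,R^2]$. So (23) gives $2\mu r_k\le\varepsilon+\mu v_{k-1}$. For $v\in[v_k,v_{k-1}]$ it follows that
$$2(\varepsilon+\mu v)\ge2(\varepsilon+\mu v_{k-1})-2\mu r_k\ge\varepsilon+\mu v_{k-1}\ge\omega(r_k).$$
Thus $\int_{v_k}^{v_{k-1}}dv/\rho(2\varepsilon+2\mu v)\le1$. Summing over $k$ and using (8), we obtain
$$J(2\varepsilon,\mu)\le2J(2\varepsilon,2\mu)\le2N_*(\varepsilon).\qquad\square$$
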